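# Affine-Scaling Newton Iterations with Stepsizes in Place of Projection and Smoothing: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ulbrich and S. Ulbrich obtained Q-order $>1$ for an affine-scaling Newton method in function space by adding a pointwise projection and a smoothing step. We determine what can be achieved without such nonsmooth pointwise operations. We consider $L^2$-regularized problems with pointwise bounds, near a regular solution with strong strict complementarity. For well-centered starting points, Newton's method for a smooth affine-scaling equation reaches $L^\infty$-accuracy $\eta$ in $O((\log\log 1/\eta)^2)$ steps, using only a prescribed sequence of stepsizes in $(0,2)$. Its iterates may be slightly infeasible. We then prove that there is a strongly convex quadratic problem in this class on which no choice of stepsizes improves the order of this bound. The lower bound covers all methods that build their iterates, including the starting point, from the data by pointwise arithmetic, gradient evaluations and Newton-type linear systems, and that store boundedly many functions. Scalar parameters may be chosen with full knowledge of the solution. Even with unlimited storage, R-order $>1$ at bounded work per iteration requires a number of pointwise comparisons proportional to the number of iterations.

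**Key words.** Infinite-dimensional optimization, bound constraints, affine scaling, stepsizes, superlinear convergence, lower bounds, rational approximation.

**AMS subject classifications.** 49M15, 65K05, 90C48, 90C60, 41A20

## 1. Introduction

This paper studies how fast Newton-type methods can solve

$$\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B=\{u\in L^2(\Omega): a\le u\le b\ \text{a.e.}\}$$

if they make no pointwise case distinctions. The domain $\Omega$ has finite positive Lebesgue measure, $a,b\in L^\infty$, and $\nu=\operatorname{ess\,inf}(b-a)>0$. We write $g=\nabla f$, and $\mathcal B^\circ$ for the $L^\infty$-interior of $\mathcal B$.

Coleman and Li [2] express the optimality conditions as $d(u)g(u)=0$, with a scaling function $d$, and combine Newton steps for this equation with a stepsize rule. In finite dimensions this gives quadratic convergence to nondegenerate solutions. Ulbrich and Ulbrich [18] carried the method over to (P). They showed by example that the feasible stepsizes can be tiny arbitrarily close to the solution. They therefore replaced the stepsize rule by a pointwise projection and, following Kelley and Sachs [7], added a smoothing step. Under strong strict complementarity the resulting method has Q-order $>1$, so accuracy $\eta$ costs $O(\log\log1/\eta)$ iterations.

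All later superlinear methods for (P) that we know of contain a comparable pointwise operation. Semismooth Newton methods use a nonsmooth complementarity function [6, 17]. The primal-dual method in [19] uses a smoothing step, and the control reduced method in [15] solves a nonlinear equation at every point. For path-following without such operations, linear convergence is known [20]. In finite dimensions, Monteiro and Wright [9] showed that a large class of interior-point methods is not superlinear at degenerate solutions. Since (P) is almost degenerate near the boundary of the active set, one might expect linear convergence to be the limit.

We show that, for regularized problems with a regular and strongly strictly complementary solution, the worst-case number of steps is instead of order

$$(\log\log 1/\eta)^2 .$$

For the upper bound (Theorem 5.4) we let $d$ be the signed distance to the nearer bound, selected once at the start, and vary only the stepsize. The starting point must be close to the solution and well centered, and the iterates may leave $\mathcal B$. Example 3.2 shows that the latter cannot be avoided for this iteration.

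Two known ideas enter. One is the use of stepsizes close to $2$ at singular roots [8, 12]. The other is the scaled Heron iteration for the square root [11, 14], whose behavior near the origin was analyzed by Gawlik and Nakatsukasa [3]. In (P), all degrees of near-degeneracy occur at once, and every step moves the number whose root is sought. We handle this by running the scaled iteration in cycles, each on a range of scales that is large compared with this motion.

The lower bound (Theorem 8.3) is our main result. There is a single quadratic problem, a direct sum of variants of Example 6.3 in [18], with the following property. If $v$ is computed from the data by $k$ operations on $r$ stored functions, and $j$ of the operations are pointwise comparisons, then

$$\|v-\bar u\|_1\ \ge\ \exp\Big(-\exp\Big(C\big(j+\min\{\sqrt{rk},\,k^{2/3}\}\big)\Big)\Big).$$

Solving a Newton system counts as one operation, and all scalars are free.

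The closest earlier bound that we know comes from rational approximation of $|x|$. Newman's theorem [10] implies that order $\log\log1/\eta$ arithmetic operations are needed to approximate $\max\{0,x\}$, and this number also suffices [1, 3]. That bound is compatible with any finite order of convergence. The additional factor arises because the position of the kink in the solution depends on the solution itself. Each time the number of known digits of this position is multiplied by a fixed factor, a new rational approximation has to be built.

Assumptions and two tools are collected in §2. The Newton step is introduced in §3, the stepsizes are analyzed in §4, and convergence is proved in §5. In §6 we define the model of computation. §7 shows that a few operations cannot resolve a kink at an unforeseen position, and §8 derives the lower bound.

## 2. Preliminaries

**2.1. Notation and assumptions.** We write $\mu$ for Lebesgue measure, $\chi_B$ for the characteristic function of $B$, and $\|\cdot\|_{q,\infty}$ for the norm of $\mathcal L(L^q,L^\infty)$. Inequalities between functions hold almost everywhere, and $C$ is a generic constant.

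Let $\bar u$ be a Karush-Kuhn-Tucker point of (P), with inactive set $\bar I=\{a<\bar u<b\}$.

ASSUMPTIONS.

(A1) On an $L^\infty$-ball $U$ around $\bar u$ we have $g(u)=\alpha u+K(u)$, where $\alpha\in L^\infty$, $\alpha\ge\alpha_0>0$, and $K:U\to L^\infty$ is continuously differentiable. For some $2\le q<\infty$, the derivative extends to a Lipschitz continuous map $K':U\to\mathcal L(L^q,L^\infty)$.

(A2) The operator $I+\alpha^{-1}\chi_{\bar I}K'(\bar u)$ is invertible on $L^q$.

(CS) There is $\bar q>0$ such that, for all $\varepsilon>0$,
$$\mu\{|g(\bar u)|+\min\{\bar u-a,b-\bar u\}\le\varepsilon\}\le C\varepsilon^{\bar q}.$$

This is the regularized class of [18, §8], with a somewhat stronger continuity requirement on $K'$. We put $\gamma=\bar q/(q+\bar q)$.

**2.2. Two tools.** The following facts are needed only in §8.

(T1) Let $\xi$ be a standard Gaussian vector. Suppose that $\langle c_1,\xi\rangle,\dots,\langle c_l,\xi\rangle$ are observed in turn, each $c_i$ being a measurable function of the preceding observations. Given the observations, $\langle c,\xi\rangle$ is Gaussian with standard deviation $\operatorname{dist}(c,\operatorname{span}\{c_1,\dots,c_l\})$. This follows by induction from the independence of orthogonal components; cf. [16].

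(T2) If $m\ge k$, then $m$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDm/k)^k$ sign vectors in $\{-1,0,1\}^m$. This form of Warren's theorem is given in [4].

## 3. The Newton step

Fix $\hat u$ with $\|\hat u-\bar u\|_\infty\le\nu/4$, for instance the starting point. Put $(\theta,c)=(1,a)$ where $\hat u-a\le b-\hat u$, and $(\theta,c)=(-1,b)$ elsewhere. Our constants will not depend on $\hat u$. With $d(u)=\theta(u-c)$, the Newton equation for $d(u)g(u)=0$ is

$$\big(d(u)\nabla^2f(u)+\theta g(u)I\big)s=-d(u)g(u). \tag{1}$$

It agrees with the equation in [18] at points where $u$ is feasible, close to a bound, and $\theta g(u)\ge0$. Unlike that equation, it involves no case distinction depending on $u$.

We use the variables

$$w=\alpha d(u),\qquad z=\theta g(u),\qquad t=z+w,\qquad p=z-w=\theta(\alpha c+K(u)).$$

A bar indicates the value at $\bar u$. The bound that was not selected has distance at least $\nu/4$ from $\bar u$. Hence $\bar w,\bar z\ge0$, $\bar w\bar z=0$, and $\bar I=\{\bar w>0\}$. Set

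$$h=\bar t=|\bar p|,\qquad e=w-\bar w,\qquad \pi=p-\bar p,\qquad P(u)=\theta K'(u)\theta\alpha^{-1}.$$

Then $z-\bar z=e+\pi$ and $4wz=t^2-p^2$. For $u\in U$,

$$t-h=2e+\pi,\qquad \|\pi\|_\infty\le C\|e\|_q,\qquad \|\pi-P(u)e\|_\infty\le C\|e\|_\infty^2. \tag{2}$$

In terms of $v=\alpha\theta s$, equation (1) reads

$$tv+wP(u)v=-wz. \tag{3}$$

LEMMA 3.1. *Let* (A1), (A2) *and* (CS) *hold.*

i) *For all $\varepsilon>0$ we have $\|\varepsilon/(h+\varepsilon)\|_q\le C\varepsilon^\gamma$.*

ii) *If $m\in L^\infty$ and $\|m-\chi_{\bar I}\|_q+\|\tilde P-P(\bar u)\|_{q,\infty}$ is sufficiently small, then $I+m\tilde P$ has a uniformly bounded inverse on $L^q$ and is bijective on $L^\infty$.*

*Proof.* By (CS), the norm in i) is at most $C\delta^{\bar q/q}+C\varepsilon/\delta$, as one sees by splitting $\Omega$ at $h=\delta$. Take $\delta=\varepsilon^{q/(q+\bar q)}$.

The operator $I+\chi_{\bar I}P(\bar u)$ is conjugate to the one in (A2) by multiplication with $\theta\alpha$. The operator $I+m\tilde P$ is a small perturbation of it on $L^q$. Bijectivity on $L^\infty$ follows because $m\tilde P$ maps $L^q$ into $L^\infty$. □

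The next example is a simple instance of the obstruction in [9].

EXAMPLE 3.2. Let $\Omega=(-1,1)$, $f(u)=\frac12\|u\|_2^2$, $a(x)=x$ and $b=10$. Suppose that $u_0$ is continuous, and that the iterates $u_{k+1}=u_k+\sigma_ks_k$, with $s_k$ from (1), stay in $\mathcal B^\circ$ and converge to $\bar u$ in $L^\infty$. For $x\ge0$,

$$w_{k+1}=w_k\Big(1-\sigma_k\frac{w_k+x}{2w_k+x}\Big).$$

Feasibility at $x=1/2$ gives $\limsup\sigma_k\le1$. Since $w_{k+1}(0)=(1-\sigma_k/2)w_k(0)$, we obtain $\liminf\|u_k-\bar u\|_\infty^{1/k}\ge1/2$. Thus interior iterates converge at best linearly in $L^\infty$. □

## 4. A cycle of stepsizes

We write stepsizes as $\sigma=2\ell/(1+\ell)$ with $\ell>0$. If $K$ is constant, then by (3) a step replaces $t$ pointwise by

$$T_\ell(t)=t-\sigma\frac{t^2-h^2}{2t}=\frac{t+\ell h^2/t}{1+\ell}.$$

This is a scaled Heron step for $\sqrt{h^2}$. For $R\ge4$ let $n=\lceil\log_2\log_2R\rceil$ and $N=2n+4$, and define

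$$(\ell_0,\dots,\ell_{N-1})=\big(1,\ R,\ R^{-1/2},R^{-1/4},\dots,R^{-1/2^n},\ \underbrace{1,\dots,1}_{n+2}\big). \tag{4}$$

The second step has a stepsize close to $2$. It gains a factor $R$ where $h$ is very small and overshoots elsewhere. The remaining steps remove the overshoot.

LEMMA 4.1. *Let $M\ge2$ and $\beta>0$, and let $R$ be sufficiently large in terms of $M$ and $\beta$. Let $h\ge0$, $\varepsilon>0$ and $J\le N$. Suppose that the numbers $t_0,\dots,t_J$ satisfy*

$$|t_0-h|\le\varepsilon,\qquad t_0\ge\max\{h/M,\varepsilon/R\},\qquad |t_{j+1}-T_{\ell_j}(t_j)|\le R^{-6}\varepsilon\quad(j<J).$$

*Then*

$$|t_J-h|\le2M\varepsilon,\qquad t_J\ge R^{-3}(h+\varepsilon). \tag{5}$$

*If $J=N$, then also*

$$|t_N-h|\le\varepsilon/R,\qquad t_N\ge\max\{h/2,\ R^{-2-\beta}\varepsilon\}. \tag{6}$$

*Proof.* We first study the exact iterates $x_0=t_0$, $x_{j+1}=T_{\ell_j}(x_j)$. For $x>0$,

$$T_\ell(x)\ge\frac{x}{1+\ell},\qquad T_\ell(x)\ge\min\{\ell,1/\ell\}^{1/2}h,\qquad T_\ell(x)-h=(x-h)\frac{1-\ell h/x}{1+\ell}. \tag{7}$$

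The first inequality gives $x_j\ge2^{-N}R^{-2}\varepsilon$. The second gives

$$x_1\ge h,\qquad x_j\ge\ell_jh\ \ (2\le j\le n+1),\qquad x_{n+2}\ge h/2,\qquad x_j\ge h\ \ (j\ge n+3). \tag{8}$$

The identity in (7) yields $0\le x_1-h\le M\varepsilon/2$. Its last factor lies in $[-1,1/R]$ for $j=1$, and in $[0,1]$ for $2\le j\le n+1$. Hence

$$-M\varepsilon/2\le x_j-h\le M\varepsilon/(2R)\qquad(2\le j\le n+2).$$

By (8), each later step at least halves $|x_j-h|$.

If $x_{n+2}\ge h$, it follows that $x_N-h\le2^{-n-3}M\varepsilon/R$. If $x_{n+2}<h$, put $\zeta_j=|x_j-h|/(x_j+h)$. Then $\zeta_{n+2}\le1/3$ and $\zeta_{j+1}=\zeta_j^2$ for $j\ge n+2$. Thus $\zeta_{N-1}\le R^{-2}$, and

$$x_N-h\le\zeta_{N-1}|x_{N-1}-h|\le MR^{-2}\varepsilon .$$

In both cases $0\le x_N-h\le\varepsilon/(2R)$ for large $R$.

Now consider the perturbed iterates. For $t\ge x_j/2$, the bounds (8) and $x_0\ge h/M$ give

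$$|T_{\ell_j}(t)-T_{\ell_j}(x_j)|=\frac{|1-\ell_jh^2/(tx_j)|}{1+\ell_j}\,|t-x_j|\le\frac{M^2}{\min\{1,\ell_j\}}\,|t-x_j|.$$

The product of all these factors is at most $M^{2N}R$. Both $M^{2N}$ and $2^N$ are bounded by powers of $\log R$. For large $R$, induction therefore gives

$$|t_j-x_j|\le NM^{2N}R^{-5}\varepsilon\le R^{-4}\varepsilon\le x_j/2 .$$

Together with the estimates for $x_j$, this proves (5) and (6). □

From now on we fix $0<\beta\le\gamma/16$ and $M\ge2$, and set $R=\varepsilon^{-\beta}$. Then $\varepsilon\le\varepsilon^\gamma\le R^{-16}$ for $\varepsilon<1$. The next lemma shows that the coupling through $K$ stays within the tolerance of Lemma 4.1.

LEMMA 4.2. *Let* (A1), (A2) *and* (CS) *hold, and let $\varepsilon$ be sufficiently small. Suppose that $u\in U$ satisfies*

$$|t-h|\le2M\varepsilon,\qquad t\ge R^{-3}(h+\varepsilon),\qquad \|e\|_q\le2R^{-10}\varepsilon.$$

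*Then* (1) *has a unique solution $s\in L^\infty$. For every $\ell>0$ and $\sigma=2\ell/(1+\ell)$, the point $u^+=u+\sigma s$ lies in $U$, and*

$$\|e^+\|_q\le|1-\sigma|\,\|e\|_q+R^{-12}\varepsilon,\qquad |t^+-T_\ell(t)|\le R^{-6}\varepsilon .$$

*Proof.* By (2), $|\pi|\le CR^{-10}\varepsilon$ and $|e|\le C\varepsilon$. Put $m=w/t$ and $P=P(u)$. The function $m-\chi_{\bar I}$ equals $-(e+\pi)/t$ on $\bar I$ and $e/t$ elsewhere. It is therefore bounded in modulus by $CR^3\varepsilon/(h+\varepsilon)$. Lemma 3.1 gives

$$\|m\|_\infty\le CR^3,\qquad \|m-\chi_{\bar I}\|_q\le CR^{-13},$$

and shows that (3) is uniquely solvable.

Since $\bar w\bar z=0$, we have $te+w\pi-wz=e(e+\pi)$. Hence the error $e+v$ after a full step satisfies

$$(I+mP)(e+v)=\frac{e(e+\pi)}{t}+m(Pe-\pi).$$

The right side is at most $CR^{-13}\varepsilon$ in $L^q$ and at most $CR^3\varepsilon$ in $L^\infty$. It follows that $\|e+v\|_q\le CR^{-13}\varepsilon$, and then that $\|e+v\|_\infty\le CR^3\varepsilon$. As $e^+=(1-\sigma)e+\sigma(e+v)$, this proves $u^+\in U$ and the first estimate.

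Next, $t^+=t+2\sigma v+p^+-p$ and $v=-(t^2-p^2)/(4t)-mPv$. Thus

$$t^+-T_\ell(t)=\sigma\frac{p^2-h^2}{2t}-2\sigma mPv+(p^+-p).$$

We have $|p^2-h^2|\le2|\pi|(h+\varepsilon)$ and $\|v\|_q\le CR^{-10}\varepsilon$. Each of the three terms is therefore bounded by $CR^{-7}\varepsilon$. □

## 5. The convergence result

ALGORITHM 5.1 (NEWTON ITERATION WITH STEPSIZE CYCLES).

1. Choose $u_0$ and a small $\varepsilon_0>0$. Set $k=0$.
2. For $i=0,1,2,\dots$
   - 2.1 Form the sequence (4) with $R=\varepsilon_i^{-\beta}$.
   - 2.2 For each entry $\ell$ in turn, solve (1) at $u_k$ for $s_k$, set $u_{k+1}=u_k+\frac{2\ell}{1+\ell}s_k$, and increase $k$.
   - 2.3 Set $\varepsilon_{i+1}=\varepsilon_i^{1+\beta}$.

We call $u\in U$ *$\varepsilon$-centered* if, with $R=\varepsilon^{-\beta}$,

$$|t-h|\le\varepsilon,\qquad t\ge\max\{h/M,\varepsilon/R\},\qquad \|e\|_q\le R^{-10}\varepsilon .$$

The following lemma shows that such points exist and gives a criterion for recognizing them.

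LEMMA 5.2. *Let* (A1), (A2) *and* (CS) *hold.*

i) *For small $\varepsilon$, the point with $e=\varepsilon^2/(4(h+\varepsilon))$ has an $L^\infty$-neighborhood consisting of $\varepsilon$-centered points of $\mathcal B^\circ$.*

ii) *For each $\Gamma>0$ there are $M\ge2$ and $\rho>0$ with the following property. If $\|u-\bar u\|_\infty\le\rho$, $0<\delta\le\rho$, $t\ge\delta$ and $|wz|\le\Gamma\delta^2$, then $u$ is $\varepsilon$-centered for $\varepsilon=\delta^{1/(1+\beta)}$.*

*Proof.* In i) we have $\|e\|_q+\|\pi\|_\infty\le CR^{-16}\varepsilon$ and $(\varepsilon-h)/2\le2e\le\varepsilon/2$. Hence $|t-h|\le3\varepsilon/4$ and $t\ge h/2+\varepsilon/4$. All requirements hold with a margin, and $e$ is bounded away from zero.

For ii), put $m=(w+\bar w)/(t+h)$ and $\tilde P=\int_0^1P(\bar u+\lambda(u-\bar u))\,d\lambda$. The identity $2wz=(t+h)e+(w+\bar w)\pi$ becomes

$$(I+m\tilde P)e=2wz/(t+h).$$

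From $p^2=t^2-4wz\le(1+4\Gamma)t^2$ we get $|w|+|z|\le Ct$. The function $m-\chi_{\bar I}$ equals $-z/(t+h)$ on $\bar I$ and $w/(t+h)$ elsewhere. In both cases the numerator is $O(\rho)$. Hence $|m-\chi_{\bar I}|\le C\rho/(h+\rho)$.

For small $\rho$, Lemma 3.1 yields $\|e\|_q\le C\delta^{1+\gamma}$, and the equation then gives $|e|\le C\delta$. Thus $|t-h|\le C\delta\le Ct$. Since $\delta=\varepsilon/R$, the assertion follows. □

REMARK 5.3. Part ii) covers points of the central path

$$g(u)=\frac{\lambda}{u-a}-\frac{\lambda}{b-u}$$

that are $L^\infty$-close to $\bar u$ and have small $\lambda$. Take $\hat u=u$, and let $d\le d_1$ be the distances to the two bounds. Then $w,z\ge0$ and $wz=\alpha\lambda(1-d/d_1)$. Where $d\le d_1/2$ we have $t\ge2\sqrt{wz}\ge\sqrt{\alpha_0\lambda}$, and elsewhere $t\ge\alpha_0\nu/3$. So $\delta=\sqrt{\alpha_0\lambda}$ and $\Gamma=\|\alpha\|_\infty/\alpha_0$ are suitable. □

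THEOREM 5.4. *Let* (A1), (A2) *and* (CS) *hold, and let $0<\beta\le\gamma/16$ and $M\ge2$. If $\varepsilon_0$ is sufficiently small and $u_0$ is $\varepsilon_0$-centered, then Algorithm* 5.1 *is well-defined. All iterates of cycle $i$ satisfy $\|u_k-\bar u\|_\infty\le C\varepsilon_i$. In particular, for small $\eta$,*

$$\|u_k-\bar u\|_\infty\le\eta\qquad\text{for all } k\ge C(\log\log1/\eta)^2,$$

*and the convergence is R-superlinear in $L^\infty$.*

*Proof.* Suppose that a cycle begins at an $\varepsilon$-centered point. Apply Lemma 4.1 pointwise and Lemma 4.2 alternately. After $j$ steps, the iterate lies in $U$, satisfies (5), and has

$$\|e\|_q\le(R^{-10}+jR^{-12})\varepsilon\le2R^{-10}\varepsilon .$$

So the next step is defined, and (2) gives $\|u-\bar u\|_\infty\le C\varepsilon$.

The next cycle has parameters $\varepsilon_+=\varepsilon/R$ and $R_+=R^{1+\beta}$. The last step of the present cycle has $\sigma=1$, so it ends with

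$$\|e\|_q\le R^{-12}\varepsilon\le R_+^{-10}\varepsilon_+ .$$

Together with (6), this shows that the final point is $\varepsilon_+$-centered.

Finally, $\varepsilon_i=\varepsilon_0^{(1+\beta)^i}$. Hence $C\varepsilon_i\le\eta$ after $O(\log\log1/\eta)$ cycles, each of which has $O(\log\log1/\eta)$ steps. □

## 6. Block problems and schemes

**6.1. Block problems.** Let $\Omega$ be an interval of length at most $1$, partitioned into countably many blocks $B$. Let $b=10$, and let $a$ take finitely many values in $[-1,1]$ on each block. Define

$$f(u)=\frac12\|u\|_2^2-\frac14\sum_B\Big(\int_Bu\,dx\Big)^2,\qquad Eu=\sum_B\chi_B\int_Bu\,dx. \tag{9}$$

Then $g(u)=\nabla^2f\,u=u-\frac12Eu$ and $\frac12I\le\nabla^2f\le I$. Since $\|Eu\|_\infty\le\|u\|_1$, assumptions (A1) and (A2) hold with $\alpha=1$ and $q=2$. On the block $B$ the solution is

$$\bar u=\max\{a,y\},\qquad\text{where}\quad y=\tfrac12\int_B\max\{a,y\}\,dx\in[-\tfrac12,\tfrac12]. \tag{10}$$

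The function occurring in (CS) equals $|a-y|$ on $B$. Near $\bar u$ we have $d(u)=u-a$.

**6.2. Schemes.** A *scheme* is a finite list of instructions acting on $r$ registers, each of which holds a function. An instruction writes one of the following into a register, where the $v_i$ are contents of registers written earlier:

1. a real constant, or the function $a$;
2. $v_1+v_2$, $v_1v_2$ or $v_1/v_2$, taken pointwise, with $x/0=0$;
3. $g(v_1)$, or the solution $s$ of $(v_1I+v_2\nabla^2f)s=v_3$, provided this operator is injective on $L^\infty(B)$ for every block;
4. the *test* $\chi_{\{v_1>0\}}$.

The *output* is the last result.

The constants are arbitrary and may depend on the problem and its solution. Norms, inner products, barrier parameters and stepsizes are therefore free. So are branchings on scalars, since every individual run of a method is a scheme. A step of Algorithm 5.1 takes a bounded number of instructions and no test. The same holds for a standard primal-dual interior-point step with a fraction-to-the-boundary rule. A pointwise maximum or absolute value takes one test, so an iteration of Algorithm 5.17 in [18] takes boundedly many instructions, including tests.

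A scheme is *elementary* if item 3 is replaced by the instruction $Ev_1$.

LEMMA 6.1. *On a block problem, a scheme with $k$ instructions and $r$ registers can be replaced by an elementary one with at most $Ck$ instructions, at most $r+C$ registers, and the same output and number of tests.*

*Proof.* Only the linear system needs attention. With $D=v_1+v_2$ and $\psi=v_2/2$ it reads $Ds-\psi Es=v_3$. If $D$ vanished on a subset of a block of positive measure, every bounded function of mean zero supported there would lie in the kernel. If $E(\psi/D)=1$ on a block $B$, then $\chi_B\psi/D$ would lie in the kernel. Both cases are excluded, and hence

$$s=\frac1D\Big(v_3+\psi\,\frac{E(v_3/D)}{1-E(\psi/D)}\Big).$$

By induction all results take finitely many values on each block, so the integrals exist. □

On a fixed block, every result of an elementary scheme has the form $\varphi(a)$. The function $\varphi:[-1,1]\to\mathbb R$ is obtained by running the scheme with a variable $\tau$ in place of $a$. An $E$-instruction then returns a constant, namely a weighted sum of values of its argument. We identify results with these functions of $\tau$.

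## 7. Approximation of a kink

The first lemma says that quotients from a low-dimensional space approximate a kink badly, unless the kink lies near one of finitely many points. Its essential feature is that the degree $D$ enters only polynomially. The proof uses the classical factorization of a differential operator by Wronskians; see Pólya [13].

LEMMA 7.1. *Let $V$ be a space of real polynomials of degree at most $D$ and dimension at most $n$, where $n,D\ge1$. There is a set $Z\subset\mathbb R$ with $|Z|\le n^2D$ and the following property. Let $\operatorname{dist}(y,Z)\ge\delta>0$ and $\Delta=2^{-18n^2}\delta/D$, and let $F,G,\tau G\in V$. Then*

$$|F-(\tau-y)_+G|\ge\Delta|G|$$

*on a subinterval of $(y-\delta,y+\delta)$ of length at least $\Delta$.*

*Proof.* We may assume that $V$ has a basis $v_1,\dots,v_n$. Let $W_j$ be the Wronskian of $v_1,\dots,v_j$, and $W_0=1$. These are nonzero polynomials of degree at most $nD$. Let $Z$ consist of the real parts of their complex zeros.

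Put $\varrho=\delta/(4nD)$. On $[y-\varrho,y+\varrho]$ we have $|W_j'/W_j|\le2nD/\delta$. Hence the functions

$$\lambda_j=W_j'/W_j-W_{j-1}'/W_{j-1}$$

satisfy $|\lambda_j|\le1/\varrho$ there. For $v\in V$ let $Y_j=W(v_1,\dots,v_j,v)/W_j$. Then $Y_0=v$, $Y_n=0$, and

$$Y_j=Y_{j-1}'-\lambda_jY_{j-1}. \tag{11}$$

Indeed, both sides are monic differential operators of order $j$ applied to $v$, and both annihilate $v_1,\dots,v_j$. Rescale the interval to $[-1,1]$, multiply $Y_j$ by $\varrho^j$, and multiply $\lambda_j$ by $\varrho$. Then (11) holds with $|\lambda_j|\le1$. Write $\|\cdot\|$ for the maximum norm on this interval, and put $\kappa=2^{-7n^2}$.

*Claim.* For each $v\in V$, every subinterval of length $1/2$ contains an interval of length at least $4^{-n}$ on which $|v|\ge\kappa\|v\|$.

The vector $Y=(Y_0,\dots,Y_{n-1})$ satisfies $|Y'|_\infty\le2|Y|_\infty$. By Gronwall's inequality, its largest component $Y_j$ at the midpoint of the subinterval has modulus at least $e^{-4}\|v\|$. Within distance $1/8$ of the midpoint, this component changes by a fraction at most $e^{1/4}-1<1/2$. So $|Y_j|\ge2^{-7}\|v\|$ on an interval of length $1/4$.

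Suppose now that $i\ge1$ and $|Y_i|\ge A>0$ on an interval of length $l\le1/4$. Let $\Lambda$ be a primitive of $\lambda_i$ that vanishes in this interval. Then $(e^{-\Lambda}Y_{i-1})'=e^{-\Lambda}Y_i$ has constant sign and modulus at least $e^{-1/4}A$. On one of the two outer quarters of the interval we thus have

$$|Y_{i-1}|\ge e^{-1/2}Al/4\ge Al/8 .$$

At most $n-1$ such steps lead to $Y_0=v$. Since $2^{-7}(4^{-n}/8)^{n-1}\ge\kappa$, the claim follows.

Apply the claim to $G$ on $[1/2,1]$. This gives $\|(\tau-y)G\|\ge\varrho\kappa\|G\|/2$. Therefore one of

$$v^-=F,\qquad v^+=F-(\tau-y)G$$

has norm at least $\varrho\kappa\|G\|/4$. Apply the claim to this function $v^\pm$ on $\pm[1/2,1]$, where it equals $F-(\tau-y)_+G$. We obtain the lower bound $\varrho\kappa^2\|G\|/4$ on an interval of original length at least $\varrho4^{-n}$. Both $\varrho\kappa^2/4$ and $\varrho4^{-n}$ are at least $\Delta$. □

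Let $L$ be a positive integer. A run of consecutive instructions of an elementary scheme, possibly empty, is an *$L$-stage* if there are integers $m,s\ge1$ with $ms\le L$ such that

- it has at most $m$ instructions;
- it reads at most $s$ results computed before it;
- none of its instructions, except possibly the first, is a test.

LEMMA 7.2. *Let $L$ be sufficiently large. Fix an elementary scheme and an $L$-stage in it that is preceded by at most $L^2$ instructions. There is a set $Z\subset\mathbb R$, determined by the results before the stage, with $|Z|\le2^{257^L}$ and the following property.*

*Let $0<\delta\le2^{-257^L}$, $y\in[-1,1]$ and $\operatorname{dist}(y,Z)\ge\delta$. Let $\varphi$ be a linear combination of $1$ and the results up to the end of the stage. Then, whatever values the $E$-instructions of the stage return,*

$$|\varphi(\tau)-\max\{\tau,y\}|\ge\delta^2\qquad\text{for some }\tau\in\delta^2\mathbb Z\cap[-1,1].$$

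*Proof.* Suppose that several functions are written as quotients $F_i/G$ with a common denominator. After one more arithmetic instruction, all functions again have such a form, with at most twice the degree. A constant or a sum needs no new denominator, a product needs $G^2$, and division by $F_2/G$ needs $GF_2$. If $F_2$ vanishes identically, the quotient is $0$. The representation is valid wherever the new denominator is nonzero.

We first apply this to the instructions before the stage. After $l$ instructions, $(-1,1)$ splits, up to endpoints, into at most $2^{l(l+2)}$ open *pieces* with two properties. On each piece, $1$, $\tau$ and all results are quotients of polynomials of degree at most $2^l$ with a common denominator $G_0$ that has no zero there. Moreover, each result has constant sign on each piece. This follows by induction: a test is constant on a piece, and we subdivide at the zeros of the new denominator and, if it is nonzero, of the new numerator.

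Fix a piece, and let $\varphi_1,\dots,\varphi_s$ be the earlier results read by the stage. Let $V$ be spanned by the products of

- $1$, $\tau$ or an earlier result, and
- a monomial of degree at most $2^m$ in $\tau,\varphi_1,\dots,\varphi_s$.

Since $(m+1)(s+1)\le4L$,

$$\dim V\le(L^2+2)(2^m+1)^{s+1}\le n:=(L^2+2)16^L .$$

Multiplication by $G_0^{2^m+1}$ turns $V$ into a space of polynomials of degree at most $D=2^{3L^2}$. Let $Z$ consist of the endpoints of all pieces and the sets that Lemma 7.1 assigns to these spaces, with bases chosen by a fixed rule. For large $L$,

$$|Z|\le2^{L^2(L^2+2)}(2+n^2D)\le2^{257^L},\qquad 2^{18n^2}D(D+3)\le2^{257^L}. \tag{12}$$

If $\operatorname{dist}(y,Z)\ge\delta$, then $(y-\delta,y+\delta)$ lies in one piece. An initial test of the stage is constant there. Apply the common-denominator argument to the stage, treating $\tau,\varphi_1,\dots,\varphi_s$ as variables of degree one. It shows that $\varphi-y=F/G$ wherever $G\ne0$, with $F,G,\tau G\in V$ and $G\not\equiv0$.

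By (12), the number $\Delta$ in Lemma 7.1 is at least $(D+3)\delta^2$. The interval provided by that lemma therefore contains more than $D$ points of $\delta^2\mathbb Z$. At one of them $G\ne0$, and this point has the required property. □

## 8. The lower bound

Let $\mathcal S_L$ be the class of elementary schemes that can be cut into $L$ consecutive $L$-stages. Such schemes have at most $L^2$ instructions. We first show that a random block is likely to be hard for any fixed scheme. We then select finitely many blocks that are, together, hard for the whole class.

**8.1. A random block.** Given $\bar q>0$, put

$$Q=\lceil4\bar q\rceil+257,\qquad A=Q+5,\qquad \delta_i=2^{-A^i}.$$

Let $X_L=\{1\}$, and $X_i=\delta_i^2\mathbb Z\cap[-1,1]$ for $L<i\le2L$. Then $|X_i|\le3\delta_i^{-2}$. For each $L\le i\le2L$ and $\tau\in X_i$, the block contains an interval on which $a=\tau$. Its length is

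$$\omega_{i\tau}=\delta_i^Q(1+\delta_i\xi_{i\tau}),$$

where the $\xi_{i\tau}$ are independent standard Gaussian variables. The instruction $E\varphi=\sum\omega_{i\tau}\varphi(\tau)$, and hence the run of a scheme, is defined for every $\xi$, even if some weights are negative.

Call $\xi$ *regular* if $\delta_i|\xi_{i\tau}|\le1/2$ for all $i,\tau$. In that case it defines a block, with $y$ given by (10). Call $\xi$ *admissible* if, in addition, $\operatorname{dist}(y,X_i)\ge\delta_i^4$ for all $i$. For large $L$, an admissible block satisfies

$$\int_B\big(1+|a-y|^{-\bar q}\big)dx\le9\sum_{i\ge L}\delta_i^{Q-2-4\bar q}\le\delta_L^2. \tag{13}$$

We say that $\xi$ *defeats* a scheme if it is admissible and the output differs from $\max\{\tau,y\}$ by at least $\delta_{2L}^2$ at some point of $X_{2L}$.

LEMMA 8.1. *For sufficiently large $L$, each scheme in $\mathcal S_L$ is defeated with probability at least $1/2$.*

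*Proof.* By the Gaussian tail bound, $\xi$ fails to be regular with probability at most $\sum_{i\ge L}6\delta_i^{-2}\exp(-\delta_i^{-2}/8)$. This tends to zero as $L\to\infty$. Define

$$\Phi(x)=x-\tfrac12\sum_{i,\tau}\omega_{i\tau}\max\{\tau,x\}.$$

For fixed $x$ this is an affine function of $\xi$. For regular $\xi$ we have $\Phi(y)=0$ and $|\Phi(x)|\le|x-y|$. We use that a Gaussian variable with standard deviation $\varsigma$ lies in $[-\eta,\eta]$ with probability at most $\eta/\varsigma$.

The term with $i=L$ shows that $\Phi(x)$ has standard deviation at least $\delta_L^{Q+1}/2$. For every deterministic finite set $Z$ we obtain

$$\Pr\big(\xi\text{ regular},\ \operatorname{dist}(y,Z)<\eta\big)\le2|Z|\eta\,\delta_L^{-Q-1}. \tag{14}$$

Apply this to $X_i$ for $i>L$, and note that $\operatorname{dist}(y,X_L)\ge1/2$. It follows that $\xi$ is regular but not admissible with probability at most $6L\delta_L$.

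Number the stages $L+1,\dots,2L$, and let $Z_i$ be the set from Lemma 7.2 for stage $i$. Then $|Z_i|\le1/\delta_L$. Let $\mathcal G_i$ be the event that $\xi$ is regular and $\operatorname{dist}(y,Z_i)\ge\delta_i$. The set $Z_{L+1}$ is deterministic, so (14) gives $\Pr(\mathcal G_{L+1})\to1$. We claim that

$$\Pr(\mathcal G_i\setminus\mathcal G_{i+1})\le4\delta_i\qquad(L<i<2L). \tag{15}$$

Condition on the values of all $E$-instructions up to the end of stage $i$. This fixes the results so far, as well as $Z_i$ and $Z_{i+1}$. For each $\zeta\in Z_{i+1}$ choose, if possible, a point $x_\zeta\in[-1,1]$ with

$$|x_\zeta-\zeta|<\delta_{i+1},\qquad \operatorname{dist}(x_\zeta,Z_i)\ge\delta_i .$$

On $\mathcal G_i\setminus\mathcal G_{i+1}$, the point $y$ itself is a possible choice for some $\zeta$. For that $\zeta$ we have $|\Phi(x_\zeta)|\le2\delta_{i+1}$.

The observations are linear measurements of $\xi$. Their coefficient vectors are $(\delta_l^{Q+1}\varphi(\tau))_{l,\tau}$, where $\varphi$ is a result computed so far. By (T1) and Lemma 7.2, the conditional standard deviation of $\Phi(x_\zeta)$ is at least

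$$\tfrac12\delta_i^{Q+1}\inf_\varphi\max_{\tau\in X_i}|\max\{\tau,x_\zeta\}-\varphi(\tau)|\ \ge\ \tfrac12\delta_i^{Q+3}.$$

Here $\varphi$ ranges over the span of those results. Summing over $\zeta$, we bound the conditional probability by

$$4|Z_{i+1}|\,\delta_{i+1}\delta_i^{-Q-3}\le4\delta_i^{A-Q-4}=4\delta_i .$$

This proves (15).

Hence, with probability tending to one uniformly in the scheme, $\xi$ is admissible and $\mathcal G_{2L}$ occurs. Lemma 7.2 for the last stage then shows that $\xi$ defeats the scheme. □

**8.2. One problem for all schemes.** The next proof is the double sampling argument for $\varepsilon$-nets [5], combined with a count of sign vectors as in [4].

LEMMA 8.2. *For sufficiently large $L$ there is a family of at most $1/\delta_L$ admissible blocks such that every scheme in $\mathcal S_L$ is defeated by one of them.*

*Proof.* Put $N=1/\delta_L$ and $k=L^2$, and let $H\le4\delta_{2L}^{-2}$ be the number of intervals in a block. Fix vectors $\xi^1,\dots,\xi^{2N}$. Each scheme determines a *pattern*, the set of indices of those vectors that defeat it. We first count the patterns.

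Apart from their constants, there are at most $(Ck^2)^k$ schemes of length at most $k$, if we describe each instruction by its type and the earlier results it reads. Fix one of them, and regard its constants as a variable in $\mathbb R^k$.

We partition $\mathbb R^k$ instruction by instruction. On each cell after $l$ instructions, every value computed on the $2NH$ intervals has a fixed sign and is a quotient of polynomials of degree at most $H^l$ in the constants. The next instruction multiplies degrees by at most $H$. Tests and divisions by zero cause no difficulty, because the signs are fixed. We then subdivide according to the signs of at most $4NH$ new numerators and denominators. By (T2), each cell splits into at most $(32eNH^{k+1})^k$ cells.

One further subdivision of this kind compares the output with $\max\{\tau,y\}\pm\delta_{2L}^2$ on the admissible blocks, and so fixes the pattern. The number $\mathcal N$ of patterns therefore satisfies, uniformly in the vectors,

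$$\log_2\mathcal N\le CL^6A^{2L}\le N/4$$

for large $L$, since $N=2^{A^L}$.

Suppose the lemma is false. Then for any $N$ vectors there is a scheme that none of them defeats. Draw $\xi^1,\dots,\xi^{2N}$ independently. Let $\mathcal E$ be the event that some scheme is defeated by none of the first $N$ vectors and by at least half of the last $N$. This event is semialgebraic, hence measurable. Conditioning on the first $N$ vectors and using Lemma 8.1 gives $\Pr(\mathcal E)\ge1/2$.

Now exchange $\xi^l$ and $\xi^{N+l}$ with probability $1/2$, independently for each $l$. This preserves the distribution. For fixed vectors, a pattern with at least $N/2$ elements ends up entirely in the second half with probability at most $2^{-N/2}$. Hence $\Pr(\mathcal E)\le2^{-N/4}$, a contradiction. □

THEOREM 8.3. *For every $\bar q>0$ there are a constant $C$ and a problem of the form* (9) *that satisfies* (A1), (A2) *and* (CS) *and has the following property. If $v$ is the output of a scheme with $k$ instructions, $r$ registers and $j$ tests, then*

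$$\|v-\bar u\|_1\ge\exp\Big(-\exp\Big(C\big(j+\min\{\sqrt{rk},\,k^{2/3}\}\big)\Big)\Big).$$

*Proof.* Let $L_0$ be large. Form $\Omega$ by placing side by side the blocks of Lemma 8.2 for all $L\ge L_0$. By (13),

$$\int_\Omega\big(1+|a-y|^{-\bar q}\big)dx\le\sum_{L\ge L_0}\delta_L\le1 .$$

So $\mu(\Omega)\le1$, and (CS) follows from Markov's inequality.

By Lemma 6.1 we may assume that the scheme is elementary, and clearly also that $r\le k$. Given $m\ge1$, cut it after every $m$ instructions and before every test. This gives at most $j+\lceil k/m\rceil$ parts, each of which reads at most $\min\{r,2m\}$ earlier results. The scheme therefore belongs to $\mathcal S_L$ for

$$L=L_0+j+\lceil k/m\rceil+m\min\{r,2m\}.$$

With its constants fixed, the scheme acts on each block separately. By Lemma 8.2, one of the blocks defeats it. There $|v-\bar u|\ge\delta_{2L}^2$ on an interval of length at least $\delta_{2L}^Q/2$. Hence

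$$\|v-\bar u\|_1\ge\delta_{2L}^A=2^{-A^{2L+1}}.$$

The choice $m=\lceil\sqrt{k/r}\,\rceil$ gives $L\le j+C\sqrt{rk}$. The choice $m=\lceil k^{1/3}\rceil$ gives $L\le j+Ck^{2/3}$. □

COROLLARY 8.4. *For the problem of Theorem* 8.3, *every $L^\infty$-neighborhood of $\bar u$ contains a starting point $u_0\in\mathcal B^\circ$ with the following properties. Errors may be measured in $L^1$ or in $L^\infty$, and $\eta\to0$.*

i) *The least number of steps $u_{k+1}=u_k+\sigma_ks_k$, with $s_k$ from* (1), *that reaches accuracy $\eta$ for some choice of real stepsizes is $\Theta((\log\log1/\eta)^2)$. Algorithm* 5.1 *attains this order.*

ii) *The lower bound in* i) *holds for every iteration that uses boundedly many registers, boundedly many instructions per step, and no tests.*

iii) *Suppose that an iteration uses boundedly many instructions per step and has R-order $>1$. Then it performs at least $c_0k$ tests in its first $k$ steps, for some $c_0>0$ and all large $k$. No bound on the number of registers is needed.*

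iv) *Algorithm* 5.17 *of* [18] *reaches accuracy $\eta$ in $O(\log\log1/\eta)$ steps.*

*Proof.* Let $\mathcal R$ be the set of functions obtained from $a$ and the constants by sums, products and $E$. Its $L^\infty$-closure is an algebra invariant under $E$. By the Weierstrass theorem, the closure is also stable under composition with continuous functions. It contains $\bar u$, which is the limit of the iterates of the contraction $u\mapsto\max\{a,Eu/2\}$. Hence it contains $h=|a-E\bar u/2|$ and $\bar u+\varepsilon^2/(4(h+\varepsilon))$.

By Lemma 5.2 i), for every small $\varepsilon$ there is thus an $\varepsilon$-centered $u_0\in\mathcal R\cap\mathcal B^\circ$. Computing it takes a fixed number of instructions and no test.

Assertions i) and ii) now follow from Theorem 5.4 and from Theorem 8.3 with $j=0$. In iii), the error after $k$ steps is eventually at most $\exp(-\kappa^k)$ for some $\kappa>1$. Theorem 8.3 gives $k\log\kappa\le C(j+k^{2/3})$, as required.

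For iv), the problem satisfies (A1), (A2′), (A4) and (CS) of [18] with $q=2$ and $s=\infty$. Lemmas 8.1 and 8.3 there supply the smoothing step and the regularity condition. Corollary 7.2 there gives local convergence with Q-order $1+\bar q/(2+\bar q)$. □

Parts i) and iv) show that, for bounded $r$, neither of the terms $\sqrt k$ and $j$ in Theorem 8.3 can be replaced by one of smaller order.

## Conclusions

Under (A1), (A2) and (CS), projection and smoothing are not needed for R-superlinear convergence in $L^\infty$, provided that the start is centered and small violations of the bounds are allowed. Within the model of §6, however, pointwise comparisons are needed for R-order $>1$, and at a positive frequency. With bounded storage, omitting them raises the worst-case iteration count from order $\log\log1/\eta$ to exactly its square.

These results are asymptotic. We have not optimized the constants and make no claim about the practical efficiency of Algorithm 5.1. The hard problem is obtained by a probabilistic argument and has a discontinuous lower bound $a$. We do not know whether smooth data can be equally hard. For methods without tests but with unlimited storage, our bounds leave the exponent of $\log\log1/\eta$ between $3/2$ and $2$.
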